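# How many moments of the topology determine the correlation structure of a driven stochastic neural network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many joint moments of a random synaptic topology are needed to determine the correlations of $N$ Wilson–Cowan neurons, uniformly over times and deterministic inputs. The neurons have logistic activation, independent noises and correlated Gaussian initial conditions. The weights are deterministic, bounded and normalized by the in-degree.

The answer depends on a gain $\Gamma$, the coupling strength times the largest slope of the noise-averaged activation. If $\Gamma<1$ and the in-degrees are sufficiently large and within a factor $\kappa$ of each other, moments of order $O(\sqrt\kappa\log(1/\varepsilon))$ determine all covariances within $\varepsilon$. This order is optimal.

For every $\Gamma>1$ we construct time-independent weights and a deterministic input with the following property on a dense Erdős–Rényi graph. With probability tending to one, the sign of the correlation between two neurons, at a prescribed subexponential time, equals the parity of the number of connections between two macroscopic populations. Hence the moments up to order $cN^2$ do not determine even this sign. With time-dependent weights the same holds for all moments up to order $N(N-1)-1$, the largest order for which it is possible.

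## 1 Introduction

The wiring of a large neural circuit is usually known through statistics, such as the probability of a connection, of a pair of connections, or of a small motif. A basic question is how much these statistics of the *structural connectivity* say about the *functional connectivity*, that is, the correlations between the neurons.

Fasoli and Faugeras [1] addressed this question for rate neurons with a generic random topology $T$. For weak weights, they expressed the covariances through averages such as $\mathbb E[T_{ij}/M_i]$, where $M_i$ is the in-degree of neuron $i$. They then expanded these averages in the joint moments $\mathbb E[T_{ij}]$, $\mathbb E[T_{ij}T_{kl}]$, and so on. They left open both the size of the error and the extension to stronger weights.

For linear or linearized networks, correlations have been expanded in motif statistics [2, 3, 4]. Hu et al. [4] observed that heterogeneous graphs require motifs of higher order. Nonlinear networks have been treated by loop expansions [5] and, under a different scaling of the weights, by a dynamical mean-field theory for motifs [6].

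Rigorous work has mainly identified situations in which the details of a graph do not matter. This is so on bounded time intervals [7, 8], and uniformly in time for small interactions [9]. For the Kuramoto model on quasirandom graphs, the system stays near the stable mean-field states for times $e^{o(N)}$ [10]. We know of no earlier lower bound, growing with $N$, on the order of the moments required for the network of [1].

In this article we determine the worst-case limits of any method, perturbative or not, whose information about the topology consists of its moments. The model and its gain $\Gamma$ are defined in Section 2.

- For $\Gamma<1$ and large in-degrees within a factor $\kappa$, the order $O(\sqrt\kappa\log(1/\varepsilon))$ suffices at all times (Section 3). Under a stronger bound on the coupling, the in-degrees need not be large.
- This order cannot be improved, however weak the coupling (Section 4). For weak coupling, unrestricted topologies and a fixed small accuracy, the necessary and sufficient order is $\Theta(\sqrt N)$.
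- For every $\Gamma>1$, the necessary order is $\Theta(N^2)$, even for dense graphs with comparable in-degrees (Section 5). If the weights may depend on time, as in [1], it is exactly $N(N-1)$.

The third statement is our main result. It uses a specially designed input, independent of the realization of the graph, and an observation time at most $\exp(N^\alpha)$, for any fixed $\alpha>0$. The input makes the network measure its own connections one at a time and keep track of their parity. The network follows the mean-field equations on each bounded time window, and yet its macroscopic state ends up depending on individual synapses.

Several ingredients are borrowed.

- The noise-averaged gain is familiar from mean-field bifurcation theory [11].
- The resummation by a conformal map in Section 3 is classical, and we use it as in Barvinok's interpolation method [12].
- Section 4 uses the duality between matching moments and polynomial approximation [13].
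- Noisy rate circuits with feedback are known to simulate finite automata [14], and our density argument is a variant of [15].
- Lemma 5.7 is the known solution of the *coin problem* by iterated amplification [16, 17, 18]. We reprove it in the form we need.

The new steps are the simulation of an automaton at any gain above one, and the measurement of a single synapse in a dense noisy network.

## 2 Description of the model

### 2.1 The system of equations

We consider the network

$$
dV_i=\Big[-V_i+g\sum_{j=0}^{N-1}P_{ij}J_{ij}(t)S(V_j)+I_i(t)\Big]dt+\sigma\,dB_i,\qquad i=0,\dots,N-1, \tag{2.1}
$$

where:

- $S(V)=1/(1+e^{-V})$ is the activation function;
- $g>0$ and $\sigma>0$ do not depend on $N$;
- the topology $T$ is a random binary matrix with zero diagonal;
- $M_i=\sum_jT_{ij}$ and $P_{ij}=T_{ij}/M_i$, with $P_{ij}=0$ if $M_i=0$;
- the weights $J_{ij}(t)\in[-1,1]$ and the inputs $I_i(t)$ are deterministic and piecewise continuous;
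- the $B_i$ are independent Brownian motions.

A connection counts in $M_i$ even if its weight is zero. Put $v=\sigma^2/2$. The initial conditions are $V_i(0)=\xi+Z_i(0)$, where $\xi$ and the $Z_i(0)$ are independent $\mathcal N(0,v)$ variables. The topology, the initial conditions and the Brownian motions are independent.

Up to a choice of units, this is the model of [1] with $\sigma_1=\sigma_2=\sigma$, $\sigma_3=0$, $\sigma_4=g$, $C_1=0$, $C_2=1/2$ and centered initial conditions. We write $Z_i$ for the stationary solution of $dZ_i=-Z_i\,dt+\sigma\,dB_i$ starting from $Z_i(0)$.

### 2.2 The gain

Define

$$
\widehat S(x)=\mathbb E\,S(x+Z_0(0)),\qquad \psi(x)=g\big(\widehat S(x)-\tfrac12\big),\qquad \Gamma=\psi'(0).
$$

We have $\Gamma<g/4$, and $\Gamma\to g/4$ as $\sigma\to0$. We shall use three facts.

**(F1)** $S$ and $\widehat S$ are analytic and bounded by $1$ on the strip $|\mathrm{Im}\,z|<\pi/2$, since $\mathrm{Re}\,e^{-z}>0$ there.

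**(F2)** $\widehat S'$ is a convolution of even log-concave densities. Hence $\psi$ is odd and $0<\psi'\le\Gamma$. Moreover $\psi$ is concave on $[0,\infty)$, strictly so by analyticity.

**(F3)** The Fourier transform of $\widehat S'$ is $e^{-v\omega^2/2}\pi\omega/\sinh(\pi\omega)>0$. Hence no derivative of $\psi$ of odd order vanishes at $0$.

### 2.3 The moments of the topology

Two laws of $T$ *agree to order $k$* if every product of at most $k$ entries has the same expectation under both. They then have the same expected count of every motif with at most $k$ edges. Agreement to order $N(N-1)$ forces the laws to coincide.

As in [1], $\mathrm{Cov}$ and $\mathrm{Corr}$ refer to all sources of randomness, including $T$. The correlation across trials on a fixed graph is $\mathrm{Corr}(\cdot,\cdot\mid T)$. We write $G(N,p)$ for the law with independent Bernoulli($p$) entries off the diagonal.

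## 3 Correlation structure of the network below the threshold

Let $\mathcal T(d,\kappa)$ be the set of topologies with $M_i\in\{0\}\cup[d,\kappa d]$ for all $i$. Here $d\ge1$ and $\kappa\ge2$.

**Theorem 3.1.** *Suppose $\Gamma<1$. There are $c,C>0$, depending only on $g$ and $\sigma$, with the following property. If two laws on $\mathcal T(d,\kappa)$ agree to order $k$, then for all $N,J,I,i,j,t$ the corresponding values of $\mathrm{Cov}(V_i(t),V_j(t))$ differ by at most*

$$
Ce^{-ck/\sqrt\kappa}+Cd^{-c}.
$$

*If $g<4$, the second term can be omitted.*

We first resum the expansion in the coupling strength.

**Lemma 3.2.** *Let $F$ be $S$ or $\widehat S$, and suppose $g\sup_{\mathbb R}F'<1$. Let $y_j$ be real continuous functions that do not depend on $T$, and let*

$$
u_i(t)=g\int_0^te^{s-t}\sum_jP_{ij}J_{ij}(s)F\big(y_j(s)+u_j(s)\big)\,ds. \tag{3.1}
$$

*Then, uniformly on $\mathcal T(d,\kappa)$, both $u_i(t)$ and $u_i(t)u_j(t)$ are within $Ce^{-ck/\sqrt\kappa}$ of polynomials of degree at most $k$ in the entries of $T$. The constants depend only on $g$ and $F$.*

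*Proof.* By (F1), there is $b\in(0,1]$ such that $g|F'|\le\Gamma_1<1$ on $|\mathrm{Im}\,z|\le b$. Fix $\delta\in(0,1]$ with $g\delta<(1-\Gamma_1)b$.

Let $\phi$ map the unit disc conformally onto the $\delta/2$-neighborhood of $[-1,1]$, with $\phi(0)=0$. Put $\omega(z)=\phi(z\,\phi^{-1}(1))$. Then $\omega$ is analytic on a disc $|z|<R$ with $1<R\le2$, and $\omega(0)=0$, $\omega(1)=1$.

Let $r$ be the Chebyshev polynomial of degree $m$ for $[d,\kappa d]$, normalized by $r(0)=1$. On that interval $|r|\le2e^{-2m/\sqrt\kappa}$. Choose $m\le C\sqrt\kappa$ so that this bound is at most $\delta/20$. For $M_i\neq0$ define

$$
\lambda_i(z)=\omega(z)\,\frac{1-r(M_i)}{1-z\,r(M_i)}.
$$

Then $\lambda_i(1)=1$, and $\lambda_i(z)$ is within $\delta$ of $[-1,1]$ for $|z|<R$.

Replace $P_{ij}$ by $\lambda_i(z)P_{ij}$ in (3.1), leaving empty rows unchanged. If all $|\mathrm{Im}\,u_j|\le b$, the imaginary part of the right-hand side is at most $\Gamma_1b+g\delta<b$ in absolute value. Thus the Picard iterates starting from $0$ stay in the strip. They converge on bounded time intervals, uniformly in $z$. Their limit $u_i(t;z)$ is analytic for $|z|<R$, is bounded by $2g$, and equals $u_i(t)$ at $z=1$.

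The function $(1-r(M))/M$ is a polynomial of degree $m-1$, and $\omega(0)=0$. So the coefficient of $z^l$ in $\lambda_i(z)P_{ij}$ is a polynomial in $T$ of degree at most $lm$, and it is zero for $l=0$. This polynomial contains the factor $T_{ij}$, so it is also correct on empty rows.

By induction in (3.1), the coefficient of $z^l$ in $u_i(t;z)$ has degree at most $lm$. The same follows for $u_iu_j$. Truncate these series at $l=\lfloor k/m\rfloor$ and set $z=1$. Cauchy's estimate bounds the error by $CR^{-k/m}$. ∎

*Proof of Theorem 3.1.* Put $y_i(t)=e^{-t}\xi+\int_0^te^{s-t}I_i(s)\,ds$ and $Y_i=y_i+Z_i$. Then $V_i=Y_i+u_i$, where $u$ solves (3.1) with $F=S$ and with $Y$ in place of $y$. Notice that $|u_i|\le g$ and $\mathrm{Var}\,Y_i\le2v$. Writing $\widetilde Y_i=Y_i-\mathbb EY_i$, we have

$$
\mathrm{Cov}(V_i,V_j)=\mathrm{Cov}(Y_i,Y_j)+\mathbb E[\widetilde Y_iu_j]+\mathbb E[\widetilde Y_ju_i]+\mathbb E[u_iu_j]-\mathbb Eu_i\,\mathbb Eu_j. \tag{3.2}
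$$

If $g<4$, condition on $Y$ and apply Lemma 3.2. The approximating polynomials have the same expectation under both laws, so (3.2) gives the claim.

If only $\Gamma<1$, let $\bar u$ solve (3.1) with $F=\widehat S$ and the functions $y_j$. The same argument applies to $Y+\bar u$. It remains to prove that, for each fixed $T\in\mathcal T(d,\kappa)$,

$$
\|u_i(t)-\bar u_i(t)\|_{L^2}\le Cd^{-c}. \tag{3.3}
$$

Set $L=(\log d)/g$ and $t_0=\max(0,t-L)$. Let $\mathcal F$ be generated by $\xi$ if $t_0=0$, and by $\xi$ and $Z|_{[0,t_0]}$ otherwise. On $[t_0,t]$ define $\tilde u$ by $\tilde u(t_0)=u(t_0)$ and

$$
\tilde u_i'=-\tilde u_i+g\sum_jP_{ij}J_{ij}\,\mathbb E\big[S(Y_j+\tilde u_j)\mid\mathcal F\big].
$$

Given $\mathcal F$, the path $\tilde u$ is deterministic and the $Y_j$ are independent. Since $\sum_jP_{ij}^2\le1/d$ and $S'\le1/4$, Gronwall's lemma gives

$$
\max_i\|u_i(t)-\tilde u_i(t)\|_{L^2}\le4d^{-1/2}e^{gL/4}=4d^{-1/4}.
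$$

If $t_0=0$, then $\tilde u=\bar u$ and we are done. Otherwise, uniformly in $x$,

$$
\big|\mathbb E[S(x+Z_j(s))\mid\mathcal F]-\widehat S(x)\big|\le e^{t_0-s}\big(|Z_j(t_0)|+\sqrt v\big).
$$

Hence $f(s)=e^{s-t_0}\max_i\|\tilde u_i(s)-\bar u_i(s)\|_{L^2}$ satisfies $f(s)\le2g+\int_{t_0}^s(\Gamma f+C)$. It follows that

$$
\|\tilde u_i(t)-\bar u_i(t)\|_{L^2}\le C(1+L)e^{-(1-\Gamma)L},
$$

which proves (3.3). ∎

## 4 A problem with the number of incoming connections

One might expect a few moments to suffice for every topology when $g$ is very small. The normalization by $M_i$ prevents this, already at first order in $g$.

**Theorem 4.1.** *There is $c_0=c_0(\sigma)>0$ such that the following statements hold for every $g>0$, with zero input and suitable constant weights.*

*(a) If $k<\sqrt{(N-3)/6}$, there are two laws that agree to order $k$ and whose values of $\mathrm{Cov}(V_0(1),V_1(1))$ differ by at least $c_0g$.*

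*(b) For every $k$, every $\kappa\ge2$ and every sufficiently large integer $d$, there are two such laws on $\mathcal T(d,\kappa)$, with $N=\lfloor\kappa d\rfloor+2$, for which the difference is at least*

$$
c_0\,g\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .
$$

*Proof.* Only neuron $0$ has incoming connections. Those from $2,\dots,d+1$ are always present and have weight $1$. Those from $d+2,\dots,N-1$ are optional and have weight $-1$. Given $M=M_0\in\{d,\dots,N-2\}$, the optional connections form a uniformly chosen subset of size $M-d$. The moments of $T$ up to order $k$ are then determined by $\mathbb EM,\dots,\mathbb EM^k$.

Since $V_j=Y_j$ for $j\neq0$,

$$
\mathrm{Cov}(V_0(1),V_1(1))=ve^{-2}+gb\,\mathbb E\Big[\frac{2d}{M}-1\Big],\qquad b=\int_0^1e^{s-1}\mathrm{Cov}\big(S(Y_2(s)),Y_1(1)\big)\,ds.
$$

Gaussian integration by parts shows that $b>0$.

Let $\varepsilon_k$ be the error of best uniform approximation of $d/M$ on $\{d,\dots,N-2\}$ by polynomials of degree at most $k$. If $\varepsilon_k>0$, duality gives a signed measure of total variation one that annihilates these polynomials and integrates $d/M$ to $\varepsilon_k$. Twice its positive and negative parts are laws of $M$ with the same first $k$ moments. Their covariances differ by $4gb\,\varepsilon_k$.

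For (a), take $d=1$. We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated in [19]. If a polynomial takes values in an interval of length $l$ at $0,1,\dots,n$, and its derivative has modulus at least $a$ somewhere in $[0,n]$, then its degree is at least $\sqrt{an/(a+l)}$. An approximation with error at most $1/8$ satisfies these conditions, after a shift, with $n=N-3$, $l=5/4$ and $a=1/4$. Therefore $\varepsilon_k>1/8$.

For (b), as $d\to\infty$ the number $\varepsilon_k$ tends to the error of best approximation of $1/x$ on $[1,\kappa]$. By Chebyshev's formula [20], this error is

$$
\frac{\kappa-1}{2\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k.
$$

Both claims follow with $c_0=b/2$. ∎

Every topology belongs to $\mathcal T(1,N)$. So for $g<4$ and a fixed sufficiently small accuracy, Theorems 3.1 and 4.1(a) show that the worst-case order is $\Theta(\sqrt N)$.

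The example also qualifies the convergence statement in [1, Section 3]. For $d=1$, the Taylor series of $\mathbb E[T_{02}/M_0]$ proposed there, grouped by total degree, is

$$
\sum_{l\ge0}(-1)^l\,\frac{\mathbb E[(M-\mathbb EM)^l]}{(\mathbb EM)^{l+1}}.
$$

It diverges whenever $M>2\,\mathbb EM$ has positive probability.

## 5 Erdős–Rényi connectivity matrix above the threshold

**Theorem 5.1.** *Suppose $\Gamma>1$. There are $\theta,\rho>0$, depending only on $g$ and $\sigma$, such that the following holds for every $p\in(0,1)$ and $\alpha>0$.*

*(a) For all large $N$ there exist disjoint sets $D,E$ of $\lfloor\theta N\rfloor$ neurons each, time-independent weights $J_{ij}\in\{-1,0,1\}$, deterministic inputs, and a time $t_N\le\exp(N^\alpha)$, such that*

$$
\Pi(T)\,\mathrm{Corr}\big(V_0(t_N),V_1(t_N)\mid T\big)\ge\rho,\qquad \Pi(T)=(-1)^{\sum_{i\in E,\,j\in D}T_{ij}},
$$

*with probability $1-o(1)$ over $T\sim G(N,p)$. Every neuron is purely excitatory or purely inhibitory.*

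*(b) With time-dependent weights in $\{-1,0,1\}$, and inputs bounded independently of $N$, the same inequality holds with probability $1-o(1)$ for $\Pi(T)=(-1)^{\sum_{i,j}T_{ij}}$.*

*For fixed $g>4$, one can take $\rho\to1$ as $\sigma\to0$.*

**Corollary 5.2.** *Suppose $\Gamma>1$ and $N$ is large. The networks of Theorem 5.1 can be chosen so that there are two laws $\mathbb P_+$ and $\mathbb P_-$ of $T$, both agreeing with $G(N,p)$ to order $k_N$, under which $\mathrm{Corr}(V_0(t_N),V_1(t_N))$ is at least $\rho$ and at most $-\rho$, respectively. In case (a),*

$$
k_N=\big\lfloor\min(p,1-p)\lfloor\theta N\rfloor^2\big\rfloor .
$$

*In case (b) with $p=1/2$, one can take $k_N=N(N-1)-1$.*

We carry out the construction for (a), and give the changes for (b) at the end. The constants $c,C$ of this section depend only on $g,\sigma,p,\theta$. We may assume $\alpha\le1/4$.

### 5.1 The populations

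Choose $\theta>0$ so that $\beta=1-7\theta$ satisfies $\beta\Gamma>1$, and put $n=\lfloor\theta N\rfloor$. Divide the neurons into the following eight intervals of indices, and let $X=X_0\cup X_1\cup X_2\cup X_3$.

| Population | Size | Projects to | Weight |
|---|---|---|---|
| $X_0$ | $N-7n$ | $X$ | $+1$ |
| $X_1$ | $n$ | $X$ | $-1$ |
| $X_2$ | $n$ | $W$ | $+1$ |
| $X_3$ | $n$ | $W$ | $-1$ |
| $W$ | $n$ | $X$ | $+1$ |
| $A$ | $n$ | $X$ | $+1$ |
| $E$ | $n$ | $A$ | $+1$ |
| $D$ | $n$ | $E$ | $+1$ |

All other weights are zero. The mean potential of $X$ will hold the state of a finite automaton, and $W$ will provide temporary storage. The connection from $j\in D$ to $i\in E$ will be measured along the path $j\to i\to A\to X$.

It is convenient to switch neurons on and off. In the *switched network*, $S(V_l)$ in (2.1) is multiplied by a prescribed step function with values in $\{0,1\}$. We call $l$ *active* when this factor is $1$ and *silent* otherwise. Switching can be imitated by inputs.

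**Lemma 5.3.** *For fixed $N$ and $t_N$, the final state of a switched network can be approximated arbitrarily well in $L^2$, uniformly in $T$, by that of (2.1) with the same weights and suitable deterministic inputs.*

*Proof.* Take a sequence of continuous piecewise linear functions $b_l$ that vanish at $0$ and $t_N$. Choose them to converge almost everywhere to $0$ where $l$ is active and to $-\infty$ where it is silent. Add $b_l'+b_l$ to $I_l$.

Then $V-b$ solves the original equation with the activation of neuron $l$ replaced by $S(\cdot+b_l)$. By dominated convergence and Gronwall's lemma, it converges pathwise to the switched solution. The difference is bounded by $2g$, and there are finitely many $T$. ∎

From now on we work with the switched network. At any time, the active set is empty or is one of the following:

- one of the populations $X_0,X_1,W,A$;
- an initial segment of $X_2$ or $X_3$;
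- a single neuron of $D\cup E$.

Each $k\in X\cup W$ receives the centering input $-\frac g{2N}\sum_{l\text{ active}}J_{kl}$. The neurons of $X$ also receive a common bounded input $I_X(t)$, which is zero unless specified. The other neurons receive no external input.

### 5.2 The reduced equations

Let $\bar P=\mathbf 1\mathbf 1^{\top}/N$, and let $\|\cdot\|$ be the Euclidean operator norm. Call $T$ *typical* if

$$
\|P-\bar P\|\le\frac K{\sqrt N},\qquad M_i\ge\frac{pN}2\quad\text{and}\quad\sum_{a\in A}T_{ai}\ge\frac{pn}2\quad\text{for all }i. \tag{5.1}
$$

For a suitable $K=K(p)$, this has probability $1-o(1)$ under $G(N,p)$. The degree bounds follow from Hoeffding's inequality. For the norm bound, use the identity

$$
P-\bar P=\mathrm{diag}(M_i)^{-1}\,(T-p\mathbf 1\mathbf 1^\top)\,(\mathrm{Id}-\bar P),
$$

together with the fact that a matrix with independent, centered, bounded entries has norm $O(\sqrt N)$ with probability $1-o(1)$ [21, Theorem 4.4.5].

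Define $x$ by $x(0)=\xi$ and

$$
x'=-x+\frac gN\sum_{l\text{ active}}J_{kl}\big(S(V_l)-\tfrac12\big)+I_X, \tag{5.2}
$$

where $k$ is any neuron of $X$. Define $w$ in the same way, with $k\in W$ and without $I_X$. Write

$$
V_k=Z_k+\bar V_k+r_k,
$$

where $\bar V_k$ equals $x$ on $X$, $w$ on $W$, and $e^{-t}\xi$ elsewhere. Then $r(0)=0$.

On each of $X$ and $W$, the vector $r'+r$ is a restriction of $g(P-\bar P)f$, for a vector $f$ with entries in $[-1,1]$. Any other neuron is driven by at most one active neuron, so its entry of $r'+r$ is $O(1/N)$ when $T$ is typical. Consequently, for typical $T$ and every realization of the noise,

$$
\|r(t)\|_2\le C\qquad\text{for all }t. \tag{5.3}
$$

To control the noise, set

$$
\mathcal D(t)=\max_{\mathcal J}\ \sup_{y\in\mathbb R}\ \frac1N\Big|\sum_{k\in\mathcal J}\big(S(Z_k(t)+y)-\widehat S(y)\big)\Big|,
$$

where $\mathcal J$ ranges over intervals of indices. A unit time interval with integer endpoints is *quiet* if the integral of $\mathcal D$ over it is at most $2N^{-1/4}$ and, at both endpoints,

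$$
\max_k|Z_k|\le\sqrt N,\qquad\Big|\sum_{k\in X}Z_k\Big|\le N^{3/4}.
$$

This property depends on neither the topology nor the switching.

The Dvoretzky–Kiefer–Wolfowitz inequality [22] says that the empirical distribution function of $m$ independent samples deviates from the true one by more than $\varepsilon$, in the uniform norm, with probability at most $2e^{-2m\varepsilon^2}$. Since $S$ has total variation one, it gives $\mathbb P(\mathcal D(t)>N^{-1/4})\le2N^2e^{-2\sqrt N}$. Now use $\mathcal D\le1$, Markov's inequality for the time spent above $N^{-1/4}$, and Gaussian tail bounds. For large $N$ we obtain

$$
\mathbb P(\text{a given unit interval is not quiet})\le e^{-c\sqrt N}. \tag{5.4}
$$

Let $a_0,a_1,a_W,a_A\in\{0,1\}$ indicate the activity of $X_0,X_1,W,A$. For $\gamma\in[-1,1]$, we activate the first $\lfloor|\gamma|n\rfloor$ neurons of $X_2$ if $\gamma>0$, and of $X_3$ if $\gamma<0$.

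**Lemma 5.4.** *Let $T$ be typical. During $\ell$ consecutive quiet intervals, $(x,w)$ stays within $Ce^{C\ell}N^{-1/4}$ of the solution, with the same starting point, of*

$$
\begin{aligned}
x'&=-x+(\beta a_0-\theta a_1)\psi(x)+\theta a_W\psi(w)+\theta a_A\psi(e^{-t}\xi)+I_X,\\
w'&=-w+\theta\gamma\,\psi(x).
\end{aligned}\tag{5.5}
$$

*At the endpoints of these intervals, the average of $V$ over $X$ is $x+O(N^{-1/4})$.*

*Proof.* Let $\mathcal J$ be an active interval, on which $\bar V_l$ has the common value $y$. By (5.3) and the Cauchy–Schwarz inequality,

$$
\frac gN\sum_{l\in\mathcal J}\big(S(V_l)-\tfrac12\big)=\frac{|\mathcal J|}N\psi(y)+O\big(\mathcal D(t)+N^{-1/2}\big).
$$

Insert this in (5.2) and in the equation for $w$, and apply Gronwall's lemma. The last assertion follows from (5.3) and the definition of a quiet interval. ∎

### 5.3 Solutions of the reduced equations

By (F2), the equation $\beta\psi(x)=x$ has a unique positive solution $x_*$. The next lemma shows that the reduced system can apply any continuous map to $x$, monotone or not, however close $\Gamma$ is to one.

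**Lemma 5.5.** *Let $\mathcal I\subset(0,\infty)$ be a compact interval, let $f:\mathcal I\to(0,x_*)$ be continuous, and let $\eta>0$. There is $\zeta>0$ such that, for every sufficiently large $\ell$, some switching schedule on $[0,\ell]$ with $a_A=I_X=0$ has the following property. Every solution of (5.5) with $x(0)\in\mathcal I$ and $|w(0)|\le\zeta$ satisfies*

$$
|x(\ell)-f(x(0))|\le\eta/2,\qquad|w(\ell)|\le Ce^{-\ell}.
$$

*Proof.* For a real step function $\gamma$ on $[0,1]$, put

$$
\mathcal L\gamma(x)=\theta\int_0^1e^{t-1}\gamma(t)\,\psi(e^{-t}x)\,dt. \tag{5.6}
$$

These functions form a dense subspace of $C(\mathcal I)$. Indeed, suppose a signed measure $\mathfrak m$ annihilates them. Then $\int\psi(sx)\,d\mathfrak m(x)=0$ for $s\in[1/e,1]$, and hence for all real $s$ by analyticity. Differentiating at $0$ and using (F3), we find that $\mathfrak m$ annihilates all odd polynomials. These are dense in $C(\mathcal I)$, so $\mathfrak m=0$.

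Put $\nu=\beta\Gamma-1>0$ and

$$
\Lambda(x)=x\exp\int_0^x\Big(\frac\nu{\beta\psi(y)-y}-\frac1y\Big)dy.
$$

This is an increasing homeomorphism from $(0,x_*)$ onto $(0,\infty)$, and $\Lambda(x)/x\to1$ as $x\to0$. Along solutions of $x'=-x+\beta\psi(x)$, we have $\Lambda(x(t))=e^{\nu t}\Lambda(x(0))$.

Choose $0<\delta_0<\min(1,\frac14\min\Lambda\circ f)$ so small that $|y-\Lambda(f(x))|\le3\delta_0$ implies $|\Lambda^{-1}(y)-f(x)|\le\eta/2$ for all $x\in\mathcal I$. Choose $\gamma$ with $|\mathcal L\gamma-\Lambda\circ f|\le\delta_0$. Choose $\varepsilon\in(0,1]$ with $|\varepsilon\gamma|\le1$, and put $\zeta=\varepsilon\delta_0$.

The schedule has four steps and a large parameter $L$. All $o(\cdot)$ terms refer to $L\to\infty$ and are uniform in the starting point.

1. *Reading.* Use the control $\varepsilon\gamma$ for unit time. Then $w$ becomes $w_1=w(0)/e+\varepsilon\mathcal L\gamma(x(0))$. Thus $|w_1/\varepsilon-\Lambda(f(x(0)))|\le2\delta_0$.
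2. *Erasing.* Activate $X_1$ for time $L$. The ratio $\psi(x)/x$ is bounded away from zero on bounded intervals, so afterwards $x=o(e^{-L})$. Meanwhile $w=e^{-L}w_1$.
3. *Copying.* Activate $W$ for unit time. This gives $x=e^{-L-1}(\theta\Gamma w_1+o(1))>0$.
4. *Amplifying.* Activate $X_0$ for the time $L'$ defined by $e^{\nu L'}=e^{L+1}/(\theta\Gamma\varepsilon)$. This gives $\Lambda(x)=w_1/\varepsilon+o(1)$.

For large $L$, the final value of $x$ is within $\eta/2$ of $f(x(0))$. The duration $\ell=2+L+L'$ takes every sufficiently large value, and $w(\ell)=e^{1-\ell}w_1$. ∎

### 5.4 Measuring one connection

Let $Q$ be a finite set independent of $N$. Choose distinct points $x_q\in(0,x_*)$ for $q\in Q$, and then three small constants:

- $\delta>0$ such that the intervals $[x_q-2\delta,x_q+2\delta]$ are disjoint and contained in $(0,x_*)$;
- $h>0$ such that the intervals $[e^{-4}x_q-3h,\,e^{-4}x_q+3h]$ are disjoint and contained in $(0,\infty)$;
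- $0<\eta\le\min(\delta,h)/10$.

We shall use finitely many maps, all independent of $N$. Each is prescribed on disjoint closed intervals and extended by interpolation. Lemma 5.5 provides a common $\zeta\le\eta$ and a common integer duration $\ell$ for them, with $Ce^{-\ell}\le\zeta/2$.

To *apply* $f$ means to run its schedule. By Lemma 5.4, for large $N$, typical $T$ and quiet noise, this sends $x$ to within $\eta$ of $f(x)$ and preserves $|w|\le\zeta$. We say that the network *stores* $q$ if $|x-x_q|\le\eta$ and $|w|\le\zeta$.

Given $i\in E$, $j\in D$ and a transition rule $\Phi:Q\times\{\pm1\}\to Q$, a *round* consists of the five stages below. For now the schedule includes independent random choices, which we shall fix later. Each prescription of a map applies to all $q\in Q$ simultaneously.

1. *Waiting.* Apply $N$ times a map equal to $x_q$ on $[x_q-\delta,x_q+\delta]$.

2. *Probing.* Draw $s$ uniformly from $\{\pm1\}$ and $u$ uniformly from $[-h,h]$. Run four phases of unit length.
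   - In the first, $j$ is active if $s=1$, and all neurons are silent otherwise.
   - In the second, $i$ is active.
   - In the third, $A$ is active.
   - In the fourth, all neurons are silent and $I_X=u/(1-e^{-1})$. This adds $u$ to the potentials of $X$ at the end of the phase.

3. *Comparing.* Apply a map that is nondecreasing on $[e^{-4}x_q-3h,\,e^{-4}x_q+3h]$. On this interval it equals $x_q-\delta$ to the left of $e^{-4}x_q-h/4$, and $x_q+\delta$ to the right of $e^{-4}x_q+h/4$.

4. *Settling.* Apply $N$ maps, each chosen uniformly from $\{f_-,f_+\}$. Both maps rise monotonically from $x_q-\delta$ to $x_q+\delta$ on $[x_q-2\delta,x_q+2\delta]$. The rise of $f_-$ takes place in $(x_q-\delta/2,x_q)$, and that of $f_+$ in $(x_q,x_q+\delta/2)$.

5. *Updating.* Apply a map equal to $x_{\Phi(q,\pm s)}$ within distance $\delta/2$ of $x_q\pm\delta$.

The *outcome* $H$ is defined at the end of stage 4. It equals $1$ if the average of $V$ over $X$ is within $\delta/2$ of some point $x_q+\delta$, and $-1$ otherwise.

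The three random choices have different purposes. The shift $u$ covers the unknown microscopic offset of the comparison. The sign $s$ cancels the influence of all the other connections on the product $sH$. The random settling removes undecided states.

Fix a typical $T$. Let $\mathcal F$ be the history at the start of a round, and let $\mathcal Q$ be the event that the whole round is quiet. Call the round *regular* if, at its start, the network stores some $q$ and

$$
|\xi|\le\sqrt N,\qquad\max_k|Z_k|\le\sqrt N,\qquad\mathbb P(\mathcal Q^c\mid\mathcal F)\le1/N.
$$

Regularity is $\mathcal F$-measurable.

**Lemma 5.6.** *There is $h_0>0$, depending only on $g,\sigma,p,\theta$, such that for $h\le h_0$ and large $N$ every regular round has the following properties.*

*(i) Given $\mathcal F$, the probability that the round is quiet but does not end by storing $\Phi(q,sH)$ is at most $2^{-N}$.*

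*(ii) If $T_{ij}=0$, then $\mathbb E[sH\mid\mathcal F]=0$.*

*(iii) If $T_{ij}=1$, then $\mathbb E[sH\mid\mathcal F]\ge N^{-2}$.*

*Proof.* (i) On $\mathcal Q$, the network still stores $q$ after waiting, and $e^{-t}\xi=o(1)$. By Lemma 5.4, after probing we have

$$
|x-e^{-4}x_q-u|\le h/10. \tag{5.7}
$$

After comparing, and after each settling step, $|x-x_q|\le\delta+\eta$. At any such $x$, at least one of $f_-(x)$ and $f_+(x)$ belongs to $\{x_q-\delta,x_q+\delta\}$. Once $x$ is within $\eta$ of one of these two points, further settling steps keep it there.

Condition on the entire noise path. The probability that $x$ never reaches one of these neighborhoods is then at most $2^{-N}$. If it does reach one, $H$ records which, and the update stores $\Phi(q,sH)$.

(ii) If $T_{ij}=0$, then before stage 5 the sign $s$ affects only neurons of $E\setminus\{i\}$. These are silent throughout the round. Hence $H$ does not depend on $s$.

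(iii) Run the first three phases with $s=1$ and with $s=-1$, using the same noise. Denote the two solutions by $V^\pm$. For $a\in A$ define

$$
\varphi_a=\frac ge\int_0^1e^{t-1}\big(S(V_a^+)-S(V_a^-)\big)\,dt,
$$

where time is counted from the start of the third phase. Put $\varphi_k=0$ for $k\notin A$.

We first estimate $\varphi$. In each integral below, time is counted from the start of the phase concerned. At the end of the first phase,

$$
V_i^+-V_i^-=gP_{ij}\int_0^1e^{t-1}S(V_j)\,dt.
$$

At the end of the second,

$$
V_a^+-V_a^-=gP_{ai}\int_0^1e^{t-1}\big(S(V_i^+)-S(V_i^-)\big)\,dt.
$$

Each difference subsequently decays like $e^{-t}$. The nonzero entries of $P$ lie in $[1/N,\,2/(pN)]$. Hence

$$
0\le\varphi_a\le CN^{-2}. \tag{5.8}
$$

During these phases, each of $V_j^\pm,V_i^\pm,V_a^\pm$ differs by $o(1)$ from an Ornstein–Uhlenbeck process started from zero at the beginning of the round. Indeed, the initial values are $O(\sqrt N)$, the waiting time is at least $N$, and the synaptic drives are $O(1/N)$.

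Thus there is a constant $L=L(\sigma)$ such that, for each $a$, these potentials stay in $[-L,L]$ throughout the three phases with conditional probability at least $1/2$. On this interval $S$ and $S'$ are bounded away from zero. So $\mathbb E[\varphi_a\mid\mathcal F]\ge cN^{-2}$ whenever $T_{ai}=1$. By (5.1), the quantity $\mu=N^{-1}\sum_a\varphi_a$ satisfies

$$
0\le\mu\le CN^{-2},\qquad\mathbb E[\mu\mid\mathcal F]\ge cN^{-2}. \tag{5.9}
$$

Let $U^\pm$ be $e^{-1}$ times the vector of potentials on $X\cup W$ at the end of the third phase. The difference $U^+-U^-$ equals $P\varphi$ on $X$ and vanishes on $W$. By (5.1) and (5.8),

$$
\|U^+-U^--\mu\mathbf 1_X\|_2\le\|(P-\bar P)\varphi\|_2\le CN^{-2}. \tag{5.10}
$$

The relay $A$ has therefore turned the signal into an almost uniform shift of $X$, which we can compare with a change of $u$.

At the end of the fourth phase, the potentials on $X\cup W$ are $U^\pm+u\mathbf 1_X+\Xi$. Here $\Xi$ is independent of the past and has independent $\mathcal N(0,v(1-e^{-2}))$ coordinates. During stages 3 and 4, only neurons of $X\cup W$ are active. We may therefore define $G(U)$ as the expectation of $H$ when these stages start from $U+\Xi$.

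The function $G$ is the Gaussian convolution of a function bounded by $1$. Differentiating the Gaussian density shows that it is Lipschitz for the Euclidean norm, with constant $(v(1-e^{-2}))^{-1/2}$. This constant depends on neither $N$ nor the later schedule. Put

$$
\bar G(U)=\frac1{2h}\int_{-h}^hG(U+u\mathbf 1_X)\,du.
$$

By (5.10),

$$
2\,\mathbb E[sH\mid\mathcal F]=\mathbb E\big[\bar G(U^+)-\bar G(U^-)\mid\mathcal F\big]\ge\mathbb E\big[\bar G(U^-+\mu\mathbf 1_X)-\bar G(U^-)\mid\mathcal F\big]-CN^{-2}. \tag{5.11}
$$

In the last difference the two ranges of integration overlap, and only their ends remain:

$$
\bar G(U^-+\mu\mathbf 1_X)-\bar G(U^-)=\frac1{2h}\int_0^\mu\Big[G\big(U^-+(h+y)\mathbf 1_X\big)-G\big(U^-+(y-h)\mathbf 1_X\big)\Big]dy. \tag{5.12}
$$

Estimate (5.7) holds on $\mathcal Q$ for every prescribed $u\in[-h,2h]$. On $\mathcal Q$, the outcome is therefore $1$ if $u\in[h,2h]$ and $-1$ if $u\in[-h,-h/2]$, whatever the settling choices.

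Let $\mathcal F'$ be generated by $\mathcal F$ and the noise up to the end of the third phase. For each $y\in[0,h/2]$, the integrand in (5.12) is almost surely at least $2-4\,\mathbb P(\mathcal Q^c\mid\mathcal F')$. By continuity of $G$, this holds for all such $y$ simultaneously. For large $N$ we have $\mu\le h/2$. Combining (5.9), (5.11), (5.12) and regularity gives

$$
2\,\mathbb E[sH\mid\mathcal F]\ge\frac{cN^{-2}-CN^{-3}}h-CN^{-2}.
$$

None of these constants depends on $h$, $Q$ or the maps. For $h$ small enough and then $N$ large, the right-hand side is at least $2N^{-2}$. ∎

### 5.5 Amplifying the measurement

Each round supplies a bit that is exactly fair if the connection is absent and slightly biased if it is present. The network cannot count these bits, because $Q$ is fixed. A time-dependent automaton can nevertheless detect the bias.

**Lemma 5.7** (compare [17, 18]). *Consider two hypotheses on a stream of bits. Under the first, each bit equals $1$ with conditional probability $1/2$ given the past. Under the second, this probability is always at least $(1+N^{-2})/2$. For large $N$, a deterministic automaton with time-dependent transitions distinguishes the hypotheses with error at most $N^{-3}$. It reads $\exp(O(N^{\alpha/2}))$ bits, and its number of states depends only on $\alpha$.*

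*Proof.* Put $m=N^{\alpha/2}$. For $a\le1/2$ and $\varepsilon\le1$, an $(a,\varepsilon)$-*test* reads a fixed number of bits and outputs a bit. Given the past, the output equals $1$ with probability at most $a$ under one hypothesis, and at least $(1+\varepsilon)a$ under the other. A single bit is a $(1/2,N^{-2})$-test.

Repeat an $(a,\varepsilon)$-test $k=\lceil m/|\log(1-a)|\rceil$ times, and output $1$ exactly when all results are $0$. Put $b=(1-a)^k\in[e^{-m}/2,\,e^{-m}]$. Under one hypothesis, the new output is $1$ with probability at least $b$. Under the other, the probability is at most

$$
\big(1-(1+\varepsilon)a\big)^k\le b^{1+\varepsilon}\le\frac b{1+m\varepsilon}.
$$

We obtain an $(a',\varepsilon')$-test with $\varepsilon'=\min(1,m\varepsilon)$ and $a'=b/(1+\varepsilon')\in[e^{-m}/4,\,e^{-m}]$. When this construction is iterated, $k\le4me^m+1$ at every level.

After $\lceil4/\alpha\rceil$ levels we have $\varepsilon=1$. One further level gives probabilities at least $e^{-m}/2$ and at most $e^{-2m}$. The logical OR of $\lceil e^{3m/2}\rceil$ repetitions then has error at most

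$$
\max\{2e^{-m/2},\ \exp(-e^{m/2}/2)\}\le N^{-3}.
$$

The nested test can be evaluated in order with one bit of memory per level. The position within each repetition is known from the time. ∎

### 5.6 The correlation

*Proof of Theorem 5.1(a).* A state $q\in Q$ consists of a sign $\chi$, a running parity, and the memory of Lemma 5.7.

*Initialization.* Activate $X_0$ for time $\lceil\log\log N\rceil$. By Lemma 5.4, $(x,w)$ tends in probability to $(\chi x_*,0)$, where $\chi=\mathrm{sign}\,\xi$. Next run one silent unit interval with $I_X=x_*/(1-e^{-1})$. This brings $x$ close to $(1+\chi/e)x_*>0$.

Apply a map that is constant near each of these two points, with values corresponding to the sign $\chi$, even parity and cleared memory. With probability $1-o(1)$, uniformly over typical $T$, the network now stores that state.

*Computation of the parity.* Go through the pairs $(i,j)\in E\times D$. For each pair, run the automaton of Lemma 5.7 on the bits $(1+sH)/2$ of successive rounds. In its last round, add the result to the running parity and clear the memory. The sign $\chi$ is never changed. The total time, including the readout below, is

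$$
t_N=O(N^3)\exp(O(N^{\alpha/2}))\le\exp(N^\alpha).
$$

Fix a typical $T$. Apart from a failed initialization and the event $|\xi|>\sqrt N$, there are three ways in which a round can fail.

- Some unit interval is not quiet. By (5.4), this has probability at most $t_Ne^{-c\sqrt N}$.
- Some round has $\mathbb P(\mathcal Q^c\mid\mathcal F)>1/N$. By Markov's inequality, this has probability at most $Nt_Ne^{-c\sqrt N}$.
- Some regular quiet round does not perform its transition. By Lemma 5.6(i), this has probability at most $t_N2^{-N}$.

By induction, with probability $1-o(1)$ all rounds are regular and perform their transitions.

To apply Lemma 5.7, replace the bit of every nonregular round by an independent bit with the bias appropriate to $T_{ij}$. Regularity is known at the start of a round, so by Lemma 5.6 the modified stream satisfies the required hypothesis. It coincides with the actual stream with probability $1-o(1)$. A union bound over at most $N^2$ pairs shows that the network ends by storing $\chi$ and $\Pi(T)$ with probability $1-o(1)$.

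*Readout.* Fix $x_\dagger\in(0,x_*]$. Apply a map that sends the stored state to

$$
x_{\chi,\Pi}=x_\dagger(4+2\chi+\Pi)/8.
$$

These are four distinct points of $(0,x_*)$. The functions (5.6) form a dense linear space, so they interpolate any values at four points exactly. Hence there are $b>0$ and a step function $\gamma$ with $|\gamma|\le1$ such that $\mathcal L\gamma(x_{\chi,\Pi})=b\chi\Pi$. Neither depends on $\eta$, $p$ or $\alpha$. Use this control for one last unit of time. With probability $1-o(1)$,

$$
|x(t_N)-x_{\chi,\Pi}/e|+|w(t_N)-b\chi\Pi|\le C\eta. \tag{5.13}
$$

This holds on average over $T\sim G(N,p)$, the noise, the initial conditions and the random schedule. We can therefore fix one deterministic schedule for which (5.13) still has probability $1-o(1)$.

By (5.3), for typical $T$ at most $C/\eta^2$ neurons have $|r_k(t_N)|>\eta$. By averaging, there are a neuron of $X$ and a neuron of $W$ for which this event has probability $o(1)$. Label them $0$ and $1$. At time $t_N$,

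$$
(V_0,V_1)=\big(Z_0+x_{\chi,\Pi}/e,\ Z_1+b\chi\Pi\big)+\mathcal E. \tag{5.14}
$$

Here $|\mathcal E|\le C\eta$ with probability $1-o(1)$, and $|\mathcal E|\le C(1+|\xi|)$ always. Consequently $\|\mathcal E\|_{L^2}\le C\eta+o(1)$. By Markov's inequality, the same bound holds conditionally on $T$, outside a set of topologies of probability $o(1)$.

The variables $Z_0$, $Z_1$, $\chi$ and $T$ are independent, and $\chi$ is a fair sign. Given $T$, the main term in (5.14) has correlation $\Pi(T)\rho_0$, where

$$
\rho_0=\frac{ab}{\sqrt{(v+a^2)(v+b^2)}},\qquad a=\frac{x_\dagger}{4e}.
$$

For any $\rho<\rho_0$, a sufficiently small $\eta$ gives the required inequality, strictly, for the switched network. Lemma 5.3 transfers it to (2.1).

*Small noise.* Fix $g>4$. Facts (F1)–(F3) also hold for $\psi_0=g(S-\frac12)$. Choose $\theta$ with $\beta g/4>1$, and $x_\dagger>0$ with $\beta\psi_0(x_\dagger)>x_\dagger$. Choose four step functions whose values under (5.6), computed with $\psi_0$ at the four readout points, form an invertible matrix.

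As $\sigma\to0$, we have $\psi\to\psi_0$ uniformly and $\Gamma\to g/4$. These choices therefore remain valid for small $\sigma$, and the inverse matrix remains bounded. Thus $a$ and $b$ can be kept away from zero while $v\to0$, and $\rho_0\to1$. ∎

*Proof of Theorem 5.1(b).* Time-dependent weights realize the switching exactly. Lemma 5.3 is not needed, and the inputs stay bounded.

We now go through all ordered pairs $i\neq j$. During the rounds for a given pair, neurons $i$ and $j$ receive no external input. All weights to and from them are zero, with two exceptions:

- $J_{ij}=(1+s)/2$ in the first probing phase;
- $J_{ai}=1$ for $a\in A\setminus\{i,j\}$ in the second.

No other weight is nonzero during these two phases. Keep the definitions of $x$, $w$ and the other inputs as if $i$ and $j$ were still in their populations, with no population active during these two phases.

The vector $r'+r$ changes by $O(1)$ in the coordinates $i,j$ and by $O(1/N)$ in the others. Hence (5.3) and Lemma 5.4 remain valid.

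In the definition of $H$ and the proof of Lemma 5.6, remove $i$ and $j$ from $X$, $W$ and $A$. At quiet endpoints this changes the average over $X$ by $O(N^{-1/2})$. It removes at most one term from the lower bound (5.9). The potentials of $i$ and $j$ are $O(\sqrt N)$ at the start of a regular round, so they relax during the waiting stage as before. If $T_{ij}=0$, the sign $s$ has no effect before stage 5. Lemma 5.6 therefore holds for every pair, and the rest of the proof is unchanged. ∎

*Proof of Corollary 5.2.* In case (a), generate the entries in $E\times D$ as follows. Declare each entry *free*, independently, with probability $2\min(p,1-p)$. Free entries are fair bits. The others equal $1$ if $p>1/2$ and $0$ otherwise. Together with independent Bernoulli($p$) entries outside $E\times D$, this produces $G(N,p)$.

With probability $1-o(1)$ there are more than $k_N$ free entries. In that case, condition their values on $\Pi=\pm1$. Otherwise leave them unconditioned. Call the resulting laws $\mathbb P_\pm$.

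Conditioning the parity of more than $k_N$ fair bits does not change the joint law of any $k_N$ of them. So $\mathbb P_\pm$ agree with $G(N,p)$ to order $k_N$. In case (b) with $p=1/2$, simply condition on the parity of all $N(N-1)$ entries.

In both cases, $\mathbb P_\pm$ has density at most $2$ with respect to $G(N,p)$, and $\Pi=\pm1$ with $\mathbb P_\pm$-probability $1-o(1)$. Thus (5.14) holds under $\mathbb P_\pm$ with $\Pi$ replaced by $\pm1$ and with $\|\mathcal E\|_{L^2}\le C\eta+o(1)$. Taking $\eta$ small, and using Lemma 5.3 in case (a), proves the claim. ∎

The examples of case (a) can be placed inside the class of Theorem 3.1. Condition both laws on the event that every row has at least $pN/2$ connections outside $E\times D$. This event has probability $1-o(1)$, and the entries outside $E\times D$ are independent of those inside.

The two conditioned laws still agree with each other to order $k_N$, and they are supported on $\mathcal T(pN/2,\,2/p)$. Their covariances differ by an amount bounded away from zero as $N\to\infty$. Hence, at every noise level, the conclusion of Theorem 3.1 fails whenever $\Gamma>1$.

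## 6 Conclusion

We have determined how far the calculation of correlations from the moments of the topology can be taken for the model of Section 2, uniformly over times, weights and inputs. For dense graphs with comparable in-degrees, the boundary is $\Gamma=1$. Below it, a fixed accuracy in a large network requires an order independent of $N$. Above it, the required order is proportional to $N^2$, and with time-dependent weights even the last moment is needed. For unrestricted in-degrees and $g<4$, the required order at a fixed small accuracy is $\Theta(\sqrt N)$.

A theory above the threshold that uses only low-order statistics must therefore restrict the time horizon, the inputs, the weights, or the ensemble beyond its moments. Our example uses a long, carefully designed input. In the version with constant weights, its amplitude is not bounded uniformly in $N$. We have not shown that the same behavior occurs with constant inputs or within polynomial time. The critical case $\Gamma=1$, correlated Brownian motions and Gaussian fluctuations of the weights are also not covered.
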